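# Extragradient-Like Methods for Monotone Lipschitz Equations in Hilbert Spaces: Negative Weights Force Divergence, and Convergent Methods of Every Order Exist

Claude

*Autonomous unpublished manuscript*

We ask which explicit Runge–Kutta methods, viewed as extragradient-like methods with constant coefficients, converge weakly for small steps on every solvable monotone Lipschitz equation in a Hilbert space. We prove that an irreducible method with a negative weight never does. For every step size and Lipschitz constant it has an unbounded orbit for some such equation in $\ell^2$, even if it agrees with Korpelevich's method on all affine problems. Unless the stability polynomial satisfies $|R(\mathrm i\omega)|=1+O(\omega^6)$, we obtain the complete answer: an irreducible method converges if and only if its weights are nonnegative and it damps slow rotations. In the excluded case these two conditions are necessary but not sufficient. However, every method satisfying them can be made convergent by adding stages of weight zero, without loss of order. This gives convergent explicit methods of arbitrarily high order.

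## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. A mapping $A:H\to H$ is

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$,

(ii) *$\beta$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$,

(iii) *$k$-Lipschitz* if $\|Ax-Ay\|\le k\|x-y\|$,

in each case for all $x,y\in H$. We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
For $C=H$, this is the equation $Ax=0$.

In 1976, Korpelevich [1] solved (1.1) for monotone Lipschitz mappings by evaluating $A$ twice in each step. In 2010, Ceng et al. [2] relaxed her predictor, which leads to the extragradient-like step
$$y=(1-\sigma)u+\sigma P_C(u-\lambda Au),\qquad u^+=P_C(u-\lambda Ay).\tag{1.2}$$
In 2012, Wang et al. [3] placed (1.2), with $\sigma=\sigma_n\to1$, inside a hybrid projection scheme. Their scheme finds a common solution of (1.1), a generalized mixed equilibrium problem, and infinitely many fixed point problems. Many other variants have been analyzed since; see [4, 5].

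These works treat one family of schemes at a time. To ask which schemes work at all, take $C=H$ and consider
$$z_{n,i}=u_n-\lambda\sum_{j<i}a_{ij}Az_{n,j}\quad(1\le i\le s),\qquad u_{n+1}=u_n-\lambda\sum_{j=1}^sb_jAz_{n,j}.\tag{1.3}$$
Here $a$ is a real strictly lower triangular matrix, and the real *weights* $b_j$ have sum $1$. This is the general explicit Runge–Kutta method. Section 4 reduces the problem of [3] to this setting when $A$ is defined on all of $H$.

We call (1.3) *universally convergent* if there is $\delta>0$ with the following property. For every $H$, every monotone $k$-Lipschitz $A:H\to H$ having a zero, and every $0<\lambda\le\delta/k$, all orbits $\{u_n\}$ converge weakly to zeros of $A$.

For $\lambda A=-xI$, the method reads $u_{n+1}=R(x)u_n$, where $R(x)=1+x+\rho_2x^2+\cdots$ is the *stability polynomial*. Define $r\ge1$ and $\gamma\ne0$ by
$$|R(\mathrm i\omega)|^2=1-\gamma\omega^{2r}+O(\omega^{2r+2}).\tag{1.4}$$
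The method is *damping* if $\gamma>0$, that is, if it contracts slow rotations of the plane. We have $r\le2$ unless $\rho_2=1/2$ and $\rho_3-\rho_4=1/8$.

A partition of $\{1,\dots,s\}$ is *stable* if, for each block $\Gamma$, the sum $\sum_{j\in\Gamma}a_{ij}$ depends only on the block containing $i$. The stages in a block then always coincide and can be merged, their weights being added [6, Section IV.12]. The method is *irreducible* if $b_s\neq0$ and only the partition into singletons is stable. Every method has the same iterates as an irreducible one. A method with $b_s\ne0$ and distinct row sums of $a$ is irreducible.

Sign conditions on the weights are classical when contractivity is required. They appear in the work of Burrage and Butcher [7] for monotone mappings, of Dahlquist and Jeltsch [8] for inverse-strongly monotone mappings, and of Kraaijevanger [9] for arbitrary norms. Hundsdorfer and Spijker [10] studied boundedness beyond the Hilbert space setting. Ranocha [11] showed that several standard methods can increase the norm when $\langle Au,u\rangle\ge0$, without requiring $A$ to be monotone. Recently, Tadmor [12] showed that damping gives bounded orbits for *linear* monotone mappings and small steps.

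These results do not decide universal convergence. Convergence allows the distance to a solution to increase in individual steps, and monotonicity links every two points of an infinite orbit. In this paper we prove three results.

(a) An irreducible method with a negative weight is not universally convergent (Theorem 3.1).

(b) An irreducible method with $r\le2$ is universally convergent exactly when it is damping and has nonnegative weights (Theorem 3.3).

(c) Universally convergent methods of arbitrarily high order exist (Theorem 3.5).

## 2. Preliminaries

The letters $c,M$ denote positive constants that may change from line to line. An *index* $\alpha=(n,i)$ has *step* $n$ and *time* $t_\alpha=n+\sum_ja_{ij}$. A *trajectory* consists of vectors $u_n$, points $z_\alpha$ and *forces* $F_\alpha$ such that
$$z_{n,i}=u_n-\sum_{j<i}a_{ij}F_{n,j},\qquad u_{n+1}=u_n-\sum_jb_jF_{n,j}.\tag{2.1}$$
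The orbits of (1.3) are the trajectories with $F_\alpha=\lambda Az_\alpha$.

Define polynomials by $(R_i)=(I-xa)^{-1}\mathbf 1$ and $(Q_j)=b^T(I-xa)^{-1}$. Then
$$R_1=1,\qquad R_i=1+t_{0,i}x+O(x^2),\qquad Q_j(0)=b_j,\qquad\sum_iQ_iR_i=R'.$$
If $F_\alpha=-xz_\alpha+e_\alpha$ with $|x|\le1$, solving (2.1) gives
$$z_{n,i}=R_i(x)u_n+O\big(\max_j\|e_{n,j}\|\big),\qquad u_{n+1}=R(x)u_n-\sum_jQ_j(x)e_{n,j}.\tag{2.2}$$

Fix $L>0$. Given a trajectory and a bounded skew-adjoint linear operator $K$, put $e_\alpha=F_\alpha-Kz_\alpha$. Add an index $*$ with $z_*=e_*=0$. The *slack* of a pair of indices is
$$S(\alpha,\beta)=\langle e_\alpha-e_\beta,z_\alpha-z_\beta\rangle-L^{-1}\|e_\alpha-e_\beta\|^2.\tag{2.3}$$
Slack is additive under orthogonal sums of trajectories and quadratic under scaling. As in Genel and Lindenstrauss [13], we shall prescribe an orbit first and obtain the mapping by extension.

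**Lemma 2.1.** *Suppose that $S\ge0$ on all pairs from a set of indices containing $*$. Then there is a $(1/L)$-inverse-strongly monotone $E:H\to H$ with $Ez_\alpha=e_\alpha$ on that set.*

*Proof.* The hypothesis says that $z_\alpha\mapsto z_\alpha-2e_\alpha/L$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [14], it has a nonexpansive extension $U:H\to H$. Take $E=(L/2)(I-U)$. □

Two distinct indices with the same time are *twins*. A *packet* is a finite-dimensional trajectory, defined for $n\in\mathbb Z$ and taken with $K=0$, that satisfies three conditions: only finitely many forces are nonzero, $u_n=0$ for very negative $n$, and $S\ge0$ on all twin pairs.

**Lemma 2.2.** *If the method is irreducible, every twin pair has positive slack in some packet.*

*Proof.* Call a twin pair *bad* if this fails, and consider the equivalence relation generated by the bad pairs. Its classes are finite. For a class $\Gamma$, the real trajectory that starts from $0$ and has forces $1_\Gamma$ has the points
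$$z^\Gamma_{n,i}=-\sum_{(m,j)\in\Gamma,\ m<n}b_j-\sum_{(n,j)\in\Gamma}a_{ij}.\tag{2.4}$$

We claim that $z^\Gamma$ is constant on each class. Otherwise $z^\Gamma_\alpha\neq z^\Gamma_\beta$ for a bad pair lying in some class $\Gamma'$. Define recursively a trajectory starting from $0$ with $F=1_\Gamma+\ell z1_{\Gamma'}$. For small $\ell\in(0,L)$, we still have $z_\alpha\ne z_\beta$. The slack of a pair in $\Gamma'$ is $\ell(1-\ell/L)$ times the squared distance of its points, and the slack of every other bad pair is zero. Only finitely many twin pairs have negative slack, and none of them is bad. Adding orthogonally large multiples of packets for those pairs gives a packet with $S(\alpha,\beta)>0$. This contradiction proves the claim.

By (2.4), the classes therefore induce a stable partition of each step. So a class meets each step at most once. Evaluating $z^\Gamma$ at the successive elements of $\Gamma$ now shows that all of them except the last have weight zero.

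Let $\Gamma$ be the class of $(n,s)$. Since $b_s\ne0$, this index is its last element. Thus $z^\Gamma=0$ on step $n$, while $z^\Gamma=-b_s$ on all later steps. Hence no index of step $n$ is equivalent to a later one. All classes are singletons, so there are no bad pairs. □

The next lemma combines the transportation formula for enlargements of monotone mappings [15] with a Lipschitz estimate of the kind used in [16].

**Lemma 2.3.** *Let $F:H\to H$ be monotone and $L$-Lipschitz. For finitely many points $x_l$, put $\mu=\max_{l,m}\langle Fx_l-Fx_m,x_l-x_m\rangle$. If $\sum_l d_l=0$, then*
$$\Big\|\sum_l d_lFx_l\Big\|\le L\Big\|\sum_l d_lx_l\Big\|+\sqrt{2L\mu}\sum_l|d_l|.$$

*Proof.* For a probability vector $p$, put $\bar x=\sum p_lx_l$ and $\bar f=\sum p_lFx_l$. For every $y$,
$$0\le\sum_lp_l\langle Fx_l-Fy,x_l-y\rangle\le\mu/2+\langle\bar f-Fy,\bar x-y\rangle.$$
Taking $y=\bar x+(\bar f-F\bar x)/(2L)$ gives $\|\bar f-F\bar x\|^2\le2L\mu$. Apply this to the normalized positive and negative parts of $d$. □

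**Lemma 2.4.** *Let $\Theta$ be a real quadratic form in $\xi_0,\dots,\xi_d\in\mathbb R^s$. Suppose that its Hermitian extension is nonnegative whenever $\xi_l=e^{\mathrm il\theta}\xi$, with $\theta\in\mathbb R$ and $\xi\in\mathbb C^s$. Then there is a real quadratic form $V$ such that*
$$V(\xi_1,\dots,\xi_d)-V(\xi_0,\dots,\xi_{d-1})\le\Theta(\xi_0,\dots,\xi_d).$$
*The inequality also holds in $H^s$, with products read as inner products.*

*Proof.* The values in the hypothesis are $\xi^*P(\theta)\xi$, where $P$ is a positive semidefinite trigonometric polynomial. Its coefficients are the sums along the block diagonals of $\Theta$. By the matrix Fejér–Riesz theorem [17], $P=Y^*Y$ with $Y=\sum_{l=0}^dY_le^{\mathrm il\theta}$. The real form $\Theta-|\sum Y_l\xi_l|^2$ has zero sums along all block diagonals, so it telescopes. For the last assertion, expand in an orthonormal basis. □

**Lemma 2.5** (see [18]). *Let $Z\subset H$ be nonempty. If $\|u_n-q\|$ converges for each $q\in Z$ and all weak cluster points of $\{u_n\}$ lie in $Z$, then $\{u_n\}$ converges weakly to a point of $Z$.*

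## 3. Divergence and Weak Convergence Theorems

**Theorem 3.1.** *Let (1.3) be irreducible, with $b_j<0$ for some $j$. For all $k,\lambda>0$, there are a monotone $k$-Lipschitz mapping $A:\ell^2\to\ell^2$ with $A0=0$ and a point $u_0$ whose orbit is unbounded. The mapping can be taken to be the sum of a skew-adjoint linear operator and an inverse-strongly monotone mapping.*

*Proof.* A restoring force that acts only at stage $j$ pushes the orbit outward, but it violates monotonicity. We compensate for this during one dyadic time interval by an orthogonal component of bounded initial norm, which we call a clock. Then $N$ clocks have norm of order $\sqrt N$, while the outward displacements add up to order $N$.

Put $L=\lambda k/2$. Constants depend only on $L$ and the method. We regard the complex space $L^2(0,1)$, with variable $\xi$, as a real Hilbert space. For $\alpha$ of step $n$ and $\beta$ of step $m$, set
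$$g_T(\alpha,\beta)=\frac{\min\{1+|m-n|,T\}}{T^2},\qquad g_T(\alpha,*)=\frac1T.$$

*Step 1 (the clocks).* We show that for every large $T$ there is a trajectory, defined for $n\ge0$, with $\|u_0\|=1$, $\|K\|\le L$, $S\ge0$ on all pairs, and
$$S(\alpha,\beta)\ge c\,g_T(\alpha,\beta)\quad\text{if }\alpha\text{ has step in }[T,2T)\text{ and }\beta\ne\alpha.\tag{3.1}$$

In $L^2(0,1)$, take $u_0=1$ and $F_\alpha=-xz_\alpha$, where
$$x=-\frac{\sigma}{T}-\frac{\mathrm i\xi}{\sqrt T}.$$
Let $K$ be multiplication by $\mathrm i\xi/\sqrt T$. We have $\log R(x)=x+O(|x|^2)$, and $|x|^2\le2/T$ for $T\ge\sigma^2$. So we can fix $\sigma>0$ such that $|R(x)|\le e^{-1/T}$ for all large $T$. Since $e_\alpha=\sigma z_\alpha/T$,
$$S(\alpha,\beta)\ge\frac{\sigma}{2T}\|z_\alpha-z_\beta\|^2.\tag{3.2}$$

Let $\alpha$ have step at most $3T$, so that $|z_\alpha(\xi)|\ge c$. Suppose that $\tau=t_\beta-t_\alpha\ne0$. Then $|\tau|$ is comparable to $1+|m-n|$, and
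$$z_\beta/z_\alpha=\exp\big(-\mathrm i\tau\xi/\sqrt T+O(|\tau|/T)\big).$$
Also $\int_0^1|e^{\mathrm iy\xi}-1|^2d\xi\ge c\min\{y^2,1\}$. Hence, for a small fixed $\epsilon>0$ and large $T$,
$$\|z_\alpha-z_\beta\|^2\ge c\min\{\tau^2/T,1\}$$
whenever $|\tau|\le\epsilon T$. The same bound holds for $|\tau|>\epsilon T$, since then $\big|\log|z_\beta/z_\alpha|\big|\ge\epsilon/2$. By (3.2), $S(\alpha,\beta)\ge c\,g_T(\alpha,\beta)$ for all these pairs, and also for $\beta=*$.

It remains to treat twins. Up to shifts of the step there are finitely many twin pairs, and we fix a packet for each by Lemma 2.2. For every twin pair meeting the steps $[T,2T)$, add orthogonally the corresponding shifted packet, multiplied by $\epsilon'/T$.

For large $T$, these packets have $u_0=0$ and have nonzero forces only in steps at most $3T$. Each index carries a nonzero force in a bounded number of them. Their total slack is therefore at least $-M\epsilon'^2/T^2$ on pairs meeting the steps up to $3T$, and it is zero on other pairs. It is nonnegative on all twin pairs and at least $c\epsilon'^2/T^2$ on the selected ones. Finally, $g_T\ge T^{-2}$ always, and $g_T\le MT^{-2}$ on twins. A small fixed $\epsilon'$ thus gives the claim.

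*Step 2 (the growing component).* Let $N$ be large, $\omega=4^{-N}$ and $n_*=8^N$. Let $T$ run through the $N$ values $2^{2N},\dots,2^{3N-1}$. Put $\varepsilon_n=1/T$ for $T\le n<2T$, and $\varepsilon_n=0$ for $n<4^N$. Set $X_n=\sum_{m<n}\varepsilon_m$, so that $X_{n_*}=N$. Only indices of step less than $n_*$ are considered.

In $L^2(0,1)$, let $x=-\mathrm i\omega\xi$, let $K$ be multiplication by $-x$, and write $R=R(x)$. Take $u_0=0$ and
$$e_{n,j}=\varepsilon_nR^n,\qquad e_{n,i}=0\quad(i\ne j).$$
We have $R=\exp(x+O(\omega^2))$, so $|R|^{2n}=1+O(2^{-N})$. By (2.2), $u_n=-Q_j(x)R^{n-1}X_n$. In particular,
$$\|u_{n_*}\|\ge|b_j|N/2.\tag{3.3}$$
Since $b_j<0$, there are real constants $p_i$ such that
$$z_{m,i}=|b_j|X_mR^m\exp\big(p_ix+O(\omega^2)\big)+O(\varepsilon_m).$$

Let $\alpha=(n,j)$ with $T\le n<2T$, and let $\beta=(m,i)$. It follows that
$$T\langle e_\alpha,z_\alpha-z_\beta\rangle=|b_j|\int_0^1|R|^{2n}\Big[X_n-X_m\cos\big((m-n+p_i)\omega\xi\big)\Big]d\xi+O(Tg_T(\alpha,\beta)).\tag{3.4}$$
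Indeed, the errors are $O\big(N\omega^2(1+|m-n|)+\varepsilon_n+\varepsilon_m\big)$. The first is admissible because $N\omega^2\le1/n_*$. For the others, $\varepsilon_m\le2/T$ if $m\ge T/2$, while $Tg_T\ge1/2$ if $m<T/2$.

If $m\le n$, the integrand is nonnegative. If $m>n$, the bracket is at least $-(X_m-X_n)$ times the cosine, and
$$0\le X_m-X_n\le\min\{(m-n)/T,\,N\}.$$
For $0<m-n\le T$, the integral is thus at least $-2(m-n)/T$. For $m-n>T$, we use
$$\Big|\int_0^1|R|^{2n}\cos\big((m-n+p_i)\omega\xi\big)d\xi\Big|\le\frac2{\omega(m-n)}+M2^{-N}.$$
The integral in (3.4) is then at least $-2/(\omega T)-MN2^{-N}$, which is bounded below because $\omega T\ge1$. In every case,
$$\langle e_\alpha,z_\alpha-z_\beta\rangle-2L^{-1}\|e_\alpha\|^2\ge-Mg_T(\alpha,\beta).\tag{3.5}$$
This also holds for $\beta=*$, on replacing $X_m$ by $0$ in (3.4).

*Step 3 (the mapping).* The slack of a pair in Step 2 is at least the left side of (3.5) plus the same expression with $\alpha$ and $\beta$ interchanged. The former vanishes if $e_\alpha=0$, and the latter if $e_\beta=0$.

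Add orthogonally the $N$ clocks, each multiplied by the same sufficiently large constant. By (3.1) and (3.5), the resulting trajectory has $S\ge0$ on all pairs under consideration. By (3.3),
$$\|u_0\|\le M\sqrt N,\qquad\|u_{n_*}\|\ge|b_j|N/2.$$

For each $l\ge1$, choose $N$ large and rescale so that $\|u_0\|\le2^{-l}$ and $\|u_{n_*}\|\ge2^l$. By Lemma 2.1, this finite trajectory is the beginning of an orbit of a mapping $K_l+E_l$ with step size $1$. This mapping is monotone, is $2L$-Lipschitz, and vanishes at $0$.

Put $A=\lambda^{-1}\bigoplus_l(K_l+E_l)$ and start from the sum of the initial points. The space is separable, hence isometric to $\ell^2$. The iteration acts on each summand separately, so the orbit is unbounded. □

We now prepare the convergence theorems. Let the method be damping. For small real $\theta$, let $x(\theta)=\mathrm i\theta+O(\theta^2)$ be the solution of $R(x)=e^{\mathrm i\theta}$ near $0$. Since $R'(0)=1$, (1.4) gives $\operatorname{Re}x\ge c\theta^{2r}$. Hence
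$$\operatorname{Re}(1/x)\ge c\theta^{2r-2}\qquad(\theta\ne0).\tag{3.6}$$
Define $v(\theta),w(\theta)\in\mathbb C^s$ by
$$v_i=R_i(x),\qquad \overline{w_i}=Q_i(x)/R'(x).$$
Then $v(0)=\mathbf1$, $w(0)=b$ and $w^*v=1$. These functions, and those constructed from them below, satisfy $f(-\theta)=\overline{f(\theta)}$.

For $\alpha=(n,i)$ and $\beta=(m,j)$, let $d_{\alpha\beta}=e^{\mathrm in\theta}\mathbf e_i^T-e^{\mathrm im\theta}\mathbf e_j^T$, where the $\mathbf e_i$ are the coordinate vectors. Given finitely many coefficients $\nu_{\alpha\beta}\ge0$, put
$$\mathcal N(\theta)=\operatorname{diag}(b)+\sum\nu_{\alpha\beta}\,d_{\alpha\beta}^*d_{\alpha\beta}.$$
Shifting both steps of a pair does not change $\mathcal N$. We call $\nu$ a *certificate* if it is positive on all pairs of distinct indices in steps $0,\dots,r$ and
$$\mathcal Nv=\kappa w+O(\theta^r)\tag{3.7}$$
for some scalar function $\kappa$. This is a multiplier in the spirit of Zames and Falb [19]; see [20] for the use of multipliers with strongly monotone mappings.

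**Proposition 3.2.** *A damping method with nonnegative weights and a certificate is universally convergent.*

*Proof.* We may replace $\kappa$ by the real function $v^*\mathcal Nv$. Then $\kappa(0)=1$, and $h=\mathcal Nv-\kappa w$ satisfies $v^*h=0$ and $h=O(\theta^r)$.

Choose real $p_{il}$ with $\sum_{l=0}^{r-1}p_{il}e^{\mathrm il\theta}=v_i+O(\theta^r)$. With $\Delta$ the forward difference in $n$, define
$$(\Psi F)_{n,1}=\Delta^rF_{n,1},\qquad(\Psi F)_{n,i}=F_{n,i}-\sum_{l=0}^{r-1}p_{il}F_{n+l,1}\quad(i\ge2).$$
Each component involves only steps $n,\dots,n+r$ and has coefficient sum zero. The symbol $\Psi(\theta)$ is invertible for $0<|\theta|\le\pi$, and $\Psi v=O(\theta^r)$.

*Step 1 (an inequality for each frequency).* Consider a complex scalar trajectory proportional to $e^{\mathrm in\theta}$, where $0<|\theta|\le\pi$. Its stage vectors $z,F\in\mathbb C^s$ satisfy
$$z=-GF,\qquad G=a+\frac{\mathbf1b^T}{e^{\mathrm i\theta}-1}.$$
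We claim that
$$\operatorname{Re}F^*\mathcal Nz+c_0|\Psi z|^2\le M_0|\Psi F|^2\tag{3.8}$$
for some constants $c_0,M_0>0$.

For small $\theta$, direct substitution gives $Gv=v/x$ and $w^*G=w^*/x$. Write $F=tv+F'$ with $w^*F'=0$. Then $b^TF'=O(|\theta||F'|)$, so $GF'=O(|F'|)$. Also $w^*GF'=0$. Consequently
$$F^*\mathcal NGF=\frac{\kappa|t|^2}{x}+\frac tx\,(F')^*h+\bar t\,h^*GF'+O(|F'|^2).$$
By (3.6) and Young's inequality, its real part is at least $c\theta^{2r-2}|t|^2-M|F'|^2$. Moreover,
$$|\Psi z|\le M\big(|\theta|^{r-1}|t|+|F'|\big),\qquad|F'|\le M|F-F_1v|\le M|\Psi F|.$$
This proves (3.8) near $\theta=0$. For the remaining $\theta$, it follows from the invertibility of $\Psi$ after increasing $M_0$.

*Step 2 (a Lyapunov function).* Shift the pairs of the certificate into nonnegative steps where necessary. Write $\alpha+n$ for $\alpha$ shifted by $n$ steps. For $q\in H$, put
$$\Phi_n=\sum_ib_i\langle F_{n,i},z_{n,i}-q\rangle+\sum\nu_{\alpha\beta}\langle F_{\alpha+n}-F_{\beta+n},z_{\alpha+n}-z_{\beta+n}\rangle.$$
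Fix $i_0$ with $b_{i_0}\ne0$. Trajectories are freely parametrized by $\xi_n=(u_n-q,(F_{n,i})_{i\ne i_0})$. In these variables, (3.8) extends to $\theta=0$ by continuity. Lemma 2.4 gives a fixed quadratic form $V_n$, in $u_n-q$ and the forces of finitely many steps $n,n+1,\dots$, such that every trajectory satisfies
$$V_{n+1}-V_n\le M_0\|(\Psi F)_n\|^2-c_0\|(\Psi z)_n\|^2-\Phi_n.\tag{3.9}$$

Let $\kappa_0$ be the coefficient of $\|u_n-q\|^2$ in $V_n$. On the real trajectory with $q=0$, $u_0=1$ and $F=\varepsilon z$, inequality (3.9) reads $-2\kappa_0\varepsilon\le-\varepsilon+O(\varepsilon^2)$. Hence $\kappa_0\ge1/2$.

*Step 3 (convergence).* Let $F_\alpha=\lambda Az_\alpha$, $Aq=0$ and $L=\lambda k$. All terms of $\Phi_n$ are nonnegative, and every pair in steps $n,\dots,n+r$ occurs with a positive coefficient. Lemma 2.3 therefore gives
$$\|(\Psi F)_n\|^2\le2L^2\|(\Psi z)_n\|^2+ML\Phi_n.$$
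The forces occurring in $V_n$ are $O(L\|u_n-q\|)$. For $L$ below a constant depending only on the method, we obtain
$$V_{n+1}\le V_n-\tfrac12c_0\|\Delta^ru_n\|^2,\qquad V_n\ge\tfrac14\|u_n-q\|^2.$$
Thus $\{u_n\}$ is bounded, $V_n$ converges, and $\Delta^ru_n\to0$.

If $\{y_n\}$ is bounded and $\Delta^2y_n\to0$, then $\Delta y_n\to0$, because $y_{n+m}-y_n=m\Delta y_n+o(1)$ for each fixed $m$. Repeating this argument gives $\Delta u_n\to0$. Since $F_{n,i}=F_{n,1}+O(L\|F_{n,1}\|)$ and $\sum b_i=1$, all forces tend to zero when $L$ is small.

Hence $V_n-\kappa_0\|u_n-q\|^2\to0$, and $\|u_n-q\|$ converges. Every weak cluster point $\bar u$ satisfies $\langle Ay,y-\bar u\rangle\ge0$ for all $y$, so $A\bar u=0$ by continuity of $A$. Lemma 2.5 completes the proof. □

**Theorem 3.3.** *An irreducible universally convergent method is damping and has nonnegative weights. Conversely, every damping method with nonnegative weights and $r\le2$ is universally convergent.*

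*Proof.* If $\gamma<0$, slow rotations of the plane have unbounded orbits. Together with Theorem 3.1, this proves the first assertion.

For the converse, give coefficient $1$ to all pairs in steps $0,\dots,r$, and let $\mathcal N_0$ be the resulting matrix. Then $w-\mathcal N_0v$ vanishes at $\theta=0$, so this is a certificate if $r=1$.

Let $r=2$, and write $w-\mathcal N_0v=\mathrm i\theta y+O(\theta^2)$ with $y\in\mathbb R^s$. Since $v^*(w-\mathcal N_0v)$ is real, $\sum y_i=0$. For $\alpha=(n,i)$ and $\beta=(m,j)$,
$$d_{\alpha\beta}^*d_{\alpha\beta}v=\mathrm i\theta(t_\alpha-t_\beta)(\mathbf e_i-\mathbf e_j)+O(\theta^2).$$
For fixed $i,j$, the factor $t_\alpha-t_\beta$ takes both signs. So $y$ is a nonnegative combination of the vectors $(t_\alpha-t_\beta)(\mathbf e_i-\mathbf e_j)$. Adding these coefficients gives a certificate with $\kappa=1$, and Proposition 3.2 applies. □

*Example 3.4.* The converse fails for $r=3$. Consider the irreducible method
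$$z_2=u-\tfrac\lambda4Au,\qquad z_3=u-\tfrac\lambda3Az_2,\qquad z_4=u-\tfrac\lambda2Az_3,\qquad u^+=u-\lambda Az_4.$$
Its weights are nonnegative, and $|R(\mathrm i\omega)|^2=1-\omega^6/72+O(\omega^8)$. Let $D$ be the unit disc of $\mathbb C=\mathbb R^2$. Fix $t>0$ and let
$$\lambda Az=-\mathrm i\omega z+t(z-P_Dz),$$
with $\omega>0$ small. This mapping is monotone and $(t+\omega)$-Lipschitz, and its only zero is $0$.

For $u=1$, we get $z_2=1+\mathrm i\omega/4$. The nonlinear term there is $\eta z_2$, with $\eta=t\omega^2/32+O(\omega^4)$. Next,
$$|z_3|^2=1-\omega^2/18-2\eta/3+O(\omega^3),\qquad|z_4|^2=1-\omega^2/12+O(\omega^3),$$
so both points lie in $D$. Thus $u^+=R(\mathrm i\omega)+\omega^2\eta z_2/6$, and
$$|u^+|=1+t\omega^4/192+O(\omega^5)>1.$$
For $u=1/2$, all stages lie in $D$ and $|u^+|<|u|$. By continuity and rotational symmetry, some circle of positive radius is invariant. Since $t$ and $\omega$ can be arbitrarily small, the method is not universally convergent.

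The next theorem shows that this kind of failure can always be repaired.

**Theorem 3.5.** *Let a damping method with nonnegative weights and an integer $p\ge2$ be given. There is a universally convergent method (1.3) with the same stability polynomial and the same nonzero weights, whose step differs from the given one by $O(\lambda^{p+2})$ for every smooth vector field on a Euclidean space. In particular, there are universally convergent explicit Runge–Kutta methods of arbitrarily high order.*

*Proof.* By Theorem 3.3, we may assume $r\ge3$. Dropping unused final stages, we may assume $b_s>0$. Write $F(z)=\lambda Az$. Let $\Lambda$ be a large integer and put
$$\chi(\theta)=\frac1{2\Lambda+1}\sum_{|m|\le\Lambda}e^{\mathrm im\theta}.$$

*Step 1 (the new method).* Insert three groups of stages of weight zero just before stage $s$.

(A) Insert the Euler points $g_0,\dots,g_{r-2}$, where $g_0=u$ and $g_{l+1}=g_l-F(g_l)$. For $F=-xI$, their forces are $-x(1+x)^lu$. We can therefore choose real $\beta_l$ such that $Z=u+\sum\beta_lF(g_l)$ equals $(\chi(\theta)+O(\theta^r))u$ when $F=-x(\theta)I$. Let $J$ consist of the Euler stages and the original stages of weight zero.

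(B) For each $j\in J$, insert $z_j^l=(1-l/p)z_j+(l/p)Z$ for $1\le l\le p$. With $z_j^0=z_j$, put
$$D_j=\sum_{l=0}^p(-1)^l\binom plF(z_j^l).$$

(C) Insert $y_l=Z+\eta_l$ for $l=r,r-1,\dots,2$, where $\eta_r=0$ and
$$\eta_l=\sum_{j\in J}\pi_{jl}D_j-F(y_{l+1})+F(y_r)\qquad(1\le l<r).$$
The real numbers $\pi_{jl}$ will be chosen in Step 2.

Finally, replace $z_s$ by $z_s+\eta_1/b_s$. We keep the label $s$ for this last stage. The number of stages does not depend on $\Lambda$.

For affine $A$, all $D_j$ and $\eta_l$ vanish. So $R$ is unchanged, and the new vector $v$ does not depend on the $\pi_{jl}$. For smooth $A$, we have $Z-z_j=O(\lambda)$. Hence $D_j$ and $\eta_l$ are $O(\lambda^{p+1})$, and the step changes by $O(\lambda^{p+2})$.

To find the new polynomials $Q$, put $F=-xz+e$ at each stage. Then $D_j=\sum_l(-1)^l\binom ple(z_j^l)$, and the modification adds to $u^+$ the term
$$x\eta_1=\sum_{j\in J}\pi_j(x)D_j-\sum_{l=2}^rx^{l-1}\big(e(y_l)-e(y_r)\big),\qquad\pi_j(x)=\sum_{l=1}^{r-1}\pi_{jl}x^l.\tag{3.10}$$
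Thus $Q_i$ is unchanged when $b_i>0$. For $j\in J$, it becomes $Q_j-\pi_j$, where the former $Q_j$ is $0$ for an Euler stage. The stages in (B) receive fixed multiples of $\pi_j$, and those in (C) receive fixed polynomials vanishing at $0$.

*Step 2 (an approximate certificate).* Consider functions of $\theta$ that depend on $\Lambda$. Call $f$ *tame* if $f^{(l)}(0)=O(\Lambda^l)$ for $l<r$. Call it *small* if $f(0)=0$ and $f^{(l)}(0)=O(\Lambda^{l-1})$ for $l<r$. A fixed smooth function vanishing at $0$ is small. A tame function times a small one is small, and the reciprocal of a tame function with value $1$ at $0$ is tame.

Let $d$ range over the stages in (B) and (C). Each of them satisfies
$$v_d=\chi_d+\text{small},\qquad\chi_d=1-\tau_d+\tau_d\chi,$$
with a fixed $\tau_d\in[1/p,1]$. For all other stages, $v_i-1$ is small. The Fourier coefficients $\widehat\chi(m)$ and $\widehat\chi_d(m)$ are at least $c/\Lambda$ for $|m|\le\Lambda$.

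Define $\mathcal N_0$ by adding the following coefficients:

- $b_i\widehat\chi_d(m)$ on $((0,d),(m,i))$, for all $d,i,m$;
- $\frac12b_ib_j\widehat\chi(m)$ on $((0,i),(m,j))$, for all $i,j,m$;
- $1/\Lambda$ on every pair in steps $0,\dots,r$.

The last group contributes a small function to each component of $\mathcal N_0v$. It is the only contribution for $j\in J$. For the other components,
$$(\mathcal N_0v)_d=v_d-\chi_d\,b^Tv+\text{small},$$
$$(\mathcal N_0v)_i=b_i\Big[2v_i-\chi\,b^Tv+\sum_d(v_i-\chi_dv_d)\Big]+\text{small}\qquad(b_i>0).$$
Therefore
$$\mathcal N_0v=\kappa b+\text{small},\qquad\kappa=2-\chi+\sum_d(1-\chi_d^2).$$
The function $\kappa$ is real and tame, with $\kappa(0)=1$.

Since $x(\theta)=\mathrm i\theta+O(\theta^2)$, we can choose the real polynomials $\pi_j$ so that
$$\kappa w_j=(\mathcal N_0v)_j+O(\theta^r)\qquad(j\in J).$$
Each $\pi_j(x(\theta))$ is then small. By (3.10), $w-b$ is small. Thus $h=\kappa w-\mathcal N_0v$ is small, $v^*h$ is real, and $h_j=O(\theta^r)$ for $j\in J$.

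*Step 3 (correction of the error).* Every small function $f$ with $f(-\theta)=\overline{f(\theta)}$ agrees up to $O(\theta^r)$ with a sum $\sum_{|m|\le\Lambda}\varphi_me^{\mathrm im\theta}$ having real coefficients $\varphi_m=O(\Lambda^{-2})$. To see this, take $\varphi_m=\Lambda^{-1}P(m/\Lambda)$ with $\deg P<r$. The conditions are
$$\frac1\Lambda\sum_{|m|\le\Lambda}(m/\Lambda)^lP(m/\Lambda)=(\mathrm i\Lambda)^{-l}f^{(l)}(0)=O(1/\Lambda)\qquad(l<r).$$
The right sides are real. The matrix of this system tends to the invertible Gram matrix of the monomials on $[-1,1]$.

Define a Hermitian matrix function $X$ by
$$X_{is}=\overline{X_{si}}=\frac{h_i}{v_s}\quad(i\ne s),\qquad X_{ss}=\frac{v^*h-2\operatorname{Re}\sum_{i\ne s}\overline{v_i}h_i}{|v_s|^2},$$
with all other entries zero. Then $Xv=h$, and every entry is small. Replace the entries by the sums just constructed, keeping $X$ Hermitian. The entries with $i\in J$ become zero.

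In each entry $\sum_m\varphi_m=0$. Hence $X$ is a linear combination of the matrices $d_{\alpha\beta}^*d_{\alpha\beta}$ for the pairs $((0,i),(m,s))$ with $i\notin J$ and $|m|\le\Lambda$. The coefficients are $-\varphi_m$ for $i\ne s$ and $-\varphi_m/2$ for $i=s$, so they are $O(\Lambda^{-2})$. The first two groups in Step 2 give each of these pairs a coefficient of at least $c/\Lambda$.

For large $\Lambda$, the coefficients of $\mathcal N_0+X$ are therefore nonnegative, and they are positive on all pairs in steps $0,\dots,r$. They satisfy (3.7), so Proposition 3.2 applies.

*Step 4 (arbitrary order).* Let $p\equiv3\pmod4$. Take a Gauss method of order at least $p$. Solve its stage equations by $p-1$ fixed point iterations starting from $u$, and then apply its positive quadrature weights. This is an explicit method of order $p$ with nonnegative weights [21]. Its stability polynomial has degree at most $p$, so it is $\sum_{l\le p}x^l/l!$. Hence
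$$|R(\mathrm i\omega)|^2=1-\frac{2\omega^{p+1}}{(p+1)!}+O(\omega^{p+3}).$$
The method is damping, and the first assertion applies to it. □

*Remark 3.6.* These theorems compare with earlier work as follows.

(i) Theorem 3.1 derives the sign condition on the weights from boundedness of each orbit of a single autonomous monotone mapping in Hilbert space. No contractivity is assumed, in contrast with [7–9].

(ii) The linear stability theorem of [12] does not extend to nonlinear monotone mappings, even for two stages; see Corollary 4.1(i).

(iii) For $r\le2$, Theorem 3.3 replaces the study of individual schemes by a test on the coefficients. Its sufficiency part is elementary for $r=1$; the main points are necessity and the case $r=2$.

(iv) Explicit methods whose weights are all positive have order at most four [9]. Theorem 3.5 shows that universal convergence has no such barrier.

We have not classified all methods with $r\ge3$, nor computed the best $\delta$. The unbounded orbit of Theorem 3.1 lies in an infinite-dimensional space.

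## 4. Application

**Corollary 4.1.**

(i) *For $\beta\sigma\ne0$, the method*
$$u^+=u-\lambda\big[(1-\beta)Au+\beta A(u-\sigma\lambda Au)\big]$$
*is universally convergent if and only if $0<\beta\le1$ and $\beta\sigma>1/2$.*

(ii) *A three-stage method of order three is universally convergent if and only if its weights are nonnegative.*

(iii) *For all $k,\lambda>0$, the fifth-order Dormand–Prince method [22] with constant step $\lambda$ has an unbounded orbit for some monotone $k$-Lipschitz mapping on $\ell^2$ that has a zero.*

*Proof.* In (i), $R=1+x+\beta\sigma x^2$. In (ii), $|R(\mathrm i\omega)|^2=1-\omega^4/12+O(\omega^6)$. These methods are irreducible, since $\deg R=s$, and they have $r\le2$. So Theorem 3.3 applies.

In (iii), the six stages entering the update have the distinct row sums $0,\frac15,\frac3{10},\frac45,\frac89,1$. Also $b_6=11/84$ and $b_5=-2187/6784$. So Theorem 3.1 applies. □

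For $\beta=1$, part (i) is the step (1.2) with $C=H$. For $\beta>1$ and $\sigma=1/\beta$, the method coincides with Korpelevich's on every affine problem, yet it has unbounded orbits.

Finally, we return to the problem of [3]. Under the hypotheses of [3, Theorem 3.1], there are two nonexpansive mappings $W,W':C\to C$ with the following fixed point sets [3, Lemmas 2.4 and 2.6]. The fixed points of $W$ are the common fixed points of the given infinite family of strict pseudocontractions. Those of $W'$, a forward step followed by the equilibrium resolvent, are the solutions of the generalized mixed equilibrium problem. We handle the constraint by the usual augmented Lagrangian lifting.

**Theorem 4.2.** *Let $A:H\to H$ be monotone and $k$-Lipschitz, and let $W,W':C\to C$ be nonexpansive. Suppose that*
$$\Omega=\operatorname{Fix}W\cap\operatorname{Fix}W'\cap\mathrm{VI}(C,A)\ne\emptyset.$$
*Put $U=\frac12(W+W')P_C$ and $\Pi=I-P_C$, and define on $H\times H$*
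$$\mathcal A(x,y)=\big(Ax+x-Ux+\Pi(x+y),\ y-\Pi(x+y)\big).$$
*Apply to $\mathcal A$ a universally convergent method with constant $\delta$ and step $0<\lambda\le\delta/(k+5)$. Then the first components of the iterates converge weakly to a point of $\Omega$.*

*Proof.* The mapping $U$ is nonexpansive, and $\operatorname{Fix}U=\operatorname{Fix}W\cap\operatorname{Fix}W'$ by strict convexity of the norm. The mapping $\mathcal A$ is $(k+5)$-Lipschitz. Let brackets denote the difference of values at two points. Since $I-U$ is $\frac12$-inverse-strongly monotone and $\Pi$ is firmly nonexpansive,
$$\big\langle[\mathcal A],[(x,y)]\big\rangle\ge\tfrac12\big\|[x-Ux]\big\|^2+\big\|[\Pi(x+y)-y]\big\|^2.\tag{4.1}$$
So $\mathcal A$ is monotone. For $q\in\Omega$, the point $(q,-Aq)$ is a zero of $\mathcal A$.

If $(x,y)$ is any zero, comparison with $(q,-Aq)$ in (4.1) gives $x=Ux$. The two equations then give $y=-Ax$ and $x=P_C(x-Ax)$. Hence $x\in\Omega$, and the assertion follows from universal convergence. □
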